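# Nested Samplers Factor: The Separation Certificate Is a Two-Number Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation certificate of Khanbayov and Kurban (2026) limits how much two truncation samplers can differ. Their main theorem identifies it with the divergence probability of a coupling, shows that it dominates total variation, and determines when the two are equal. We give a shorter proof of the whole theorem from one observation. Relative to the rule that always takes the narrower cutoff, the two samplers have likelihood ratios $u,v\in(0,1]$. The certificate is $1-\mathbb E[uv]$ and total variation is $1-\mathbb E[\min\{u,v\}]$, so the comparison and its equality case reduce to $uv\le\min\{u,v\}$. The same observation gives a sharp converse: at every horizon, the certificate is at most twice the total variation distance.

## 1 Introduction

A truncation sampler, such as top-$k$ (Fan et al., 2018) or top-$p$ (Holtzman et al., 2020), discards unlikely tokens before each draw from a language model. Khanbayov and Kurban (2026) noticed that the sets kept by two such samplers are nested. From the retained masses they built a *separation certificate*, which bounds the difference between the samplers on every bounded outcome. It equals the total variation distance between the generated texts precisely when the narrower rule never changes along a text that both can produce.

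Their proof is elementary and has two layers. The first works at a single step, where it computes a conditional law and a distance and shows that a coupling is maximal. The second chains the steps, rewrites the certificate using a product of minima, and compares that product with a minimum of products in three cases.

Nesting allows both layers to be replaced by one cancellation. Divide each sampler's probability of a whole text by its probability under the pointwise-narrower rule. The token probabilities cancel. Each step then contributes its mass ratio to one of the two quotients and contributes $1$ to the other. The product of the quotients therefore gives the certificate, while their minimum gives total variation.

**Contributions.** (1) We prove the certificate theorem at full strength from this factorization, relying on no outside result (Lemma 1, Theorem 2). (2) We show that the certificate overstates total variation by at most a factor of two, and find the sharp lower bound on total variation in terms of the certificate (Corollary 3).

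## 2 Prefix Rules and the Coupled Pair

The setting is that of Khanbayov and Kurban (2026). Fix a prompt, a finite vocabulary $\mathcal V$ and a horizon $T$. At each context $x$, sort the tokens by decreasing model probability $p(\cdot\mid x)$, with one fixed way of breaking ties.

**Definition (Prefix rule).** At context $x$, a *prefix rule* $R$ keeps a nonempty initial segment $S_R(x)$ of the sorted vocabulary and samples from $p(\cdot\mid x)$ conditioned on that set. Its *retained mass* is $Z_R(x)=p(S_R(x)\mid x)>0$.

Along $y\in\mathcal V^T$, abbreviate $S_R(y_{<t})$ and $Z_R(y_{<t})$ to $S_{R,t}$ and $Z_{R,t}$. The rule generates $y$ with probability

$$
P_R(y)=\prod_{t=1}^T\frac{p(y_t\mid y_{<t})\,\mathbf 1[y_t\in S_{R,t}]}{Z_{R,t}}. \tag{1}
$$

For two prefix rules $A$ and $B$, one retained set contains the other at each context. The rule $A\wedge B$ keeps the smaller set, which is their intersection, and $A\vee B$ keeps the larger. Write

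$$
Q=P_{A\wedge B},\qquad r_t=\frac{Z_{A\wedge B,t}}{Z_{A\vee B,t}}=\frac{\min\{Z_{A,t},Z_{B,t}\}}{\max\{Z_{A,t},Z_{B,t}\}}.
$$

By (1), the support $C$ of $Q$ is the common support of $P_A$ and $P_B$. A trajectory *flips* if $Z_{A,s}<Z_{B,s}$ at some step $s$ and $Z_{B,t}<Z_{A,t}$ at some step $t$.

**Definition (Coupled pair).** While the two texts agree, draw a token from $A\vee B$. Each rule that retains this token emits it. A rule that does not retain it emits a fresh draw of its own, and the pair *diverges*. From then on the rules run independently. The outputs are $Y^A$ and $Y^B$.

Finally, since $|\alpha-\beta|=\alpha+\beta-2\min\{\alpha,\beta\}$, the total variation distance satisfies

$$
\mathrm{TV}:=\frac12\sum_y|P_A(y)-P_B(y)|=1-\sum_{y\in C}\min\{P_A(y),P_B(y)\}. \tag{2}
$$

## 3 Separation from Two Ratios

Section 3.1 states the factorization and the theorem, and Section 3.2 asks how much the certificate can lose. All proofs appear in Appendix A.

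### 3.1 Nesting gives a factorization

**Lemma 1 (Factorization).** *For $y\in C$, let $u=P_A(y)/Q(y)$ and $v=P_B(y)/Q(y)$. Then $u,v\in(0,1]$ and $uv=\prod_t r_t$. The trajectory $y$ flips if and only if $u<1$ and $v<1$.*

A flip is defined by the behavior of the rules over $T$ steps, but the lemma reads it off two numbers. It occurs exactly when $uv<\min\{u,v\}$.

**Theorem 2 (Separation certificate; Khanbayov and Kurban, 2026).** *Let*

$$
\mathrm{Sep}_T=1-\mathbb E_Q\Big[\prod_{t=1}^T r_t\Big].
$$

*(i) The coupled pair diverges within $T$ steps with probability $\mathrm{Sep}_T$. Its outputs have laws $P_A$ and $P_B$, and every $f:\mathcal V^T\to[a,b]$ satisfies*

$$
|\mathbb E f(Y^A)-\mathbb E f(Y^B)|\le(b-a)\,\mathrm{Sep}_T .
$$

*(ii) $\mathrm{TV}\le\mathrm{Sep}_T$, and equality holds if and only if no $y\in C$ flips.*

### 3.2 How loose can a certificate be?

One flipping trajectory is enough to destroy equality, and Theorem 2 does not say how much is then lost. The factorization does, because $uv$ is also at least $\min\{u,v\}^2$.

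**Corollary 3 (Two-sided certificate).** *For any two prefix rules and any horizon,*

$$
1-\sqrt{1-\mathrm{Sep}_T}\;\le\;\mathrm{TV}\;\le\;\mathrm{Sep}_T .
$$

*In particular, $\mathrm{Sep}_T\le2\,\mathrm{TV}$ and $\mathrm{Sep}_T-\mathrm{TV}\le1/4$. For every certificate value in $[0,1)$, some model and pair of rules attain the lower bound at $T=2$.*

A large certificate thus proves that the two text distributions are far apart, even if most trajectories flip. By convexity, the bounds also hold after averaging $\mathrm{Sep}_T$ and $\mathrm{TV}$ over prompts. For example, Khanbayov and Kurban report estimated certificates of at least $0.993$ for three matched pairs, all of which flip. Taken at face value, these estimates put the average total variation of each pair above $0.91$.

**Assumptions.** The proofs need only a shared model and nested retained sets of positive mass. Ties and tokens of probability zero are allowed. To cover stopping at an end-of-sequence token, pad a finished text with a token of probability one. All later retained masses then equal $1$, so no product changes.

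## 4 What This Removes from the Proof

Table 1 sets the two arguments side by side. Both use the overlap formula (2) and compare one trajectory at a time. They differ in what is compared: the original handles $2T$ conditional probabilities, and Lemma 1 leaves two numbers.

**Table 1. One factorization supplies both the inequality and its equality case.**

| Task | Khanbayov and Kurban (2026) | This paper |
|---|---|---|
| One-step distance and maximality | Computed in a preliminary lemma | Not needed |
| Divergence probability | Find the agreement probability and the token's law given agreement, then chain the steps | Sum $P_{A\vee B}$ over $C$ |
| Preparing the comparison | Rewrite $1-\mathrm{Sep}_T$ as a sum of products of minima | Substitute $\prod_t r_t=uv$ in the definition |
| $\mathrm{TV}\le\mathrm{Sep}_T$ | Coupling characterization of total variation, and again by comparing products | $uv\le\min\{u,v\}$ |
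| Equality | Form two sets of steps and treat three cases | $\max\{u,v\}=1$ |

## 5 Related Work

**Truncation rules.** The closest work is Khanbayov and Kurban (2026), to whom the certificate, the rule $A\wedge B$ and the statement of Theorem 2 are due. Theirs is the only earlier proof of the full statement that we know.

Two of their later results come near Lemma 1. The formula in their Appendix B for computing the certificate from a run of $A$ alone has a weight equal to our $v$. They also compare the absolute and net sums of the log-gaps $\log Z_{A,t}-\log Z_{B,t}$, whose positive and negative parts sum to $-\log u$ and $-\log v$. They use neither result to prove the theorem, and they do not state Corollary 3. Products of retained masses along a text were studied earlier, as local normalization distortion, by Kempton and Burrell (2025).

**Adapted total variation.** For general processes, the failure probability of the stepwise maximal coupling is, up to normalization, the adapted total variation of Eckstein and Pammer (2024). Acciaio et al. (2025, Lemma 3.2) and Beiglböck and Zona (2025, Lemma 2.1) prove this by induction, using the product of the minima of the one-step kernels. Those lemmas give another route to the inequality in Theorem 2, but they do not state its equality condition.

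Acciaio et al. (2025, Theorem 2.5) also show that adapted total variation is at most $2T-1$ times total variation, and that this constant is sharp in general. Corollary 3 replaces it by $2$ for nested truncations of one model.

**Coupling.** The keep-or-redraw construction and formula (2) are classical (Lindvall, 2002). Feng et al. (2023) compare the coordinatewise coupling of two product distributions with an optimal coupling, outcome by outcome. Writing total variation as an expectation of likelihood ratios is also standard, and Price et al. (2026) use it for autoregressive models. Our addition is that, with $A\wedge B$ as the reference law, the two ratios multiply to the certificate's integrand.

## 6 Limitations and Conclusion

**Limitations.** The original proof was already elementary, so the gain is in the number of steps and in the structure they expose. The factorization needs both nesting and a shared base distribution. It does not cover unequal temperatures or non-nested rules, for which the general product of minima remains available. Corollary 3 concerns distributions of texts and gives no lower bound on the gap in a particular benchmark score.

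**Conclusion.** Two likelihood ratios determine both the certificate and the distance it bounds. Comparing their product with their minimum proves the bound, identifies when it is exact, and limits how loose it can be.

## A Proofs

**Lemma 1.** On $C$ the numerators in (1) cancel, leaving

$$
u=\prod_t\frac{Z_{A\wedge B,t}}{Z_{A,t}},\qquad v=\prod_t\frac{Z_{A\wedge B,t}}{Z_{B,t}}.
$$

At step $t$, the narrower rule's factor is $1$ and the other factor is $r_t\in(0,1]$. Hence $u,v\in(0,1]$ and $uv=\prod_t r_t$. Moreover, $u<1$ exactly when $Z_{B,t}<Z_{A,t}$ at some step, and symmetrically for $v$. $\square$

**Theorem 2(ii).** By (2) and Lemma 1,

$$
1-\mathrm{TV}=\mathbb E_Q[\min\{u,v\}]\;\ge\;\mathbb E_Q[uv]=1-\mathrm{Sep}_T. \tag{3}
$$

Since $uv=\min\{u,v\}\max\{u,v\}>0$, equality holds exactly when $\max\{u,v\}=1$ throughout $C$, that is, when no $y\in C$ flips. $\square$

**Theorem 2(i).** The pair avoids divergence exactly when its $T$ draws from $A\vee B$ form a sequence in $C$. By (1), this has probability

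$$
\sum_{y\in C}P_{A\vee B}(y)=\sum_{y\in C}Q(y)\prod_t r_t=1-\mathrm{Sep}_T .
$$

Given the past, each rule's token, whether kept or freshly drawn, follows the model conditioned on that rule's retained set. So $Y^A\sim P_A$ and $Y^B\sim P_B$. By part (ii),

$$
|\mathbb E f(Y^A)-\mathbb E f(Y^B)|
=\Big|\sum_y\Big(f(y)-\frac{a+b}{2}\Big)\big(P_A(y)-P_B(y)\big)\Big|
\le(b-a)\,\mathrm{TV}\le(b-a)\,\mathrm{Sep}_T. \qquad\square
$$

**Corollary 3.** Put $m=\min\{u,v\}$. The two equalities in (3) give

$$
1-\mathrm{Sep}_T=\mathbb E_Q[uv]\ge\mathbb E_Q[m^2]\ge(\mathbb E_Q[m])^2=(1-\mathrm{TV})^2 .
$$

This is the lower bound, and the upper bound is Theorem 2(ii). Rearranging gives $\mathrm{Sep}_T-\mathrm{TV}\le\mathrm{TV}(1-\mathrm{TV})\le\min\{\mathrm{TV},1/4\}$.

For sharpness, fix $\theta\in(0,1]$ and a context-independent model whose largest token probability is $\theta$. Such a model exists on any vocabulary of size at least $1/\theta$. Let $A$ keep only the top token at step 1 and every token at step 2, and let $B$ do the reverse. Then $Q$ is the point mass on the greedy sequence, where $u=v=\theta$. By (3), $\mathrm{Sep}_2=1-\theta^2$ and $\mathrm{TV}=1-\theta$. $\square$
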